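# Supervised Graph Neural Networks Are (Never Quite) Optimal: Exact Generalisation Error under Sparse Planted Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity measures bound the generalisation error of a graph neural network (GNN) from above. They do not say what error a trained network has, or how small that error can be. We answer both questions for the contextual stochastic block model with bounded average degree, a constant fraction of labelled nodes, and feature dimension proportional to the number of nodes. First, we derive the exact limiting training and test errors of non-linear GNNs, including ReLU graph convolutional networks, after any fixed number of gradient steps. Second, for every depth we determine the smallest test error that supervised training can reach. No choice of width, architecture or optimiser improves on it, and gradient descent on a suitable network comes arbitrarily close. At every depth this error is strictly larger than that of an efficient message passing algorithm. A loss term on the unlabelled nodes closes the gap already at depth one. Finally, we identify a regime in which no class of vanishing transductive Rademacher complexity contains a predictor as accurate as these trained networks.

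## 1 Introduction

In transductive node classification, a learner receives a graph, features for all nodes and labels for some of them. GNNs are the standard tool for predicting the remaining labels. A theory of their generalisation should give the error of the network that training returns, describe the effect of depth and of unlabelled data, and decide whether another method could do better.

**Learning-theoretic analysis of GNNs.** Transductive bounds have been obtained from stability (Verma and Zhang, 2019) and from the transductive Rademacher complexity (TRC) of El-Yaniv and Pechyony (2009); see also Oono and Suzuki (2020). Esser, Vankadara and Ghoshdastidar (2021) evaluate a TRC bound under a planted model for the graph and the features. Their bound reproduces several empirical trends, although its value exceeds one. They leave open the behaviour of the error during training and its true dependence on depth.

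**Analysis under planted models.** The contextual stochastic block model (CSBM) and its detection threshold were studied by Deshpande et al. (2018) and Lu and Sen (2023). Duranthon and Zdeborová (2024a) combine approximate message passing with belief propagation (AMP–BP). They observe that GNNs fall short of this algorithm and ask whether a GNN can match it. Precise predictions for trained networks concern linear graph convolutions at large degree and use methods of statistical physics (Shi et al., 2024; Duranthon and Zdeborová, 2024b, 2025). Baranwal et al. (2023) and Baranwal (2026) treat sparse graphs, with fixed feature dimension and prescribed classifiers. The survey of Ayday, Sabanayagam and Ghoshdastidar (2026) names the central open problem for node prediction: to derive the error of a trained non-linear GNN under the sparse CSBM with partial labels, and so decide whether GNNs are optimal.

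**High-dimensional limits.** Gradient methods on independent Gaussian samples are described by dynamical mean field theory (Celentano et al., 2021; Gerbelot et al., 2024). Like those works and Berthier et al. (2020), we use the conditioning technique of Bolthausen (2014). Our lower bound combines the cavity method (Lelarge and Miolane, 2019), a form of pinning (Montanari, 2008) and the channel comparisons of Yu and Polyanskiy (2022). The idea of making gradient descent execute an algorithm is due to Abbe and Sandon (2020). Here the algorithm must fit into a network of constant width and prescribed receptive field.

**Contributions and paper structure.** We solve the above problem when the feature dimension is proportional to the number of nodes.

1) Section 2 gives the exact limiting errors of GNNs trained by gradient descent.

2) Section 3.1 contains the main result: a formula for the optimal error $\mathcal E_K$ of supervised GNNs of depth $K$, with matching lower and upper bounds.

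3) Section 3.2 shows that classes of vanishing TRC cannot always reach $\mathcal E_K$.

4) Section 4 shows that each further layer strictly lowers $\mathcal E_K$, that no depth matches message passing, and that a loss on unlabelled nodes removes the obstruction.

Section 5 concludes. The appendix contains all proofs.

## 2 Statistical Framework for Trained GNNs

### 2.1 Framework for Transductive Learning

**Planted model.** Fix $c,\lambda,\gamma>0$, $\rho\in(0,1)$ and $\kappa\in(-1,1)$. The labels $y_1,\dots,y_n$ are independent uniform signs. The graph $\mathcal G$, with adjacency matrix $A$, contains each edge $ij$ independently with probability $c(1+\kappa y_iy_j)/n$. The rows of $X\in\mathbb R^{n\times d}$ are
$$x_i=y_i\mu+\epsilon_i,\qquad \mu\sim\mathcal N(0,\lambda I/d),\quad \epsilon_i\sim\mathcal N(0,I),\qquad d/n\to\gamma .$$
Each node belongs to the training set $R$ independently with probability $\rho$. Put $m=|R|$ and $\bar y_i=y_i\mathbf 1\{i\in R\}$. For $h\in\mathbb R^n$, the training error $\widehat{\mathcal L}_m(h)$ and the test error $\mathcal L_u(h)$ are the fractions of nodes in $R$ and outside $R$ with $y_ih_i\le0$.

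**Formal setup of GNNs.** For $K\ge1$, the *receptive field* $B_K(i)$ consists of the nodes within distance $K$ of $i$ and the edges with an endpoint within distance $K-1$. A *GNN of depth $K$* has parameters $W\in\mathbb R^{d\times k}$ and $\theta\in\mathbb R^{k'}$, and outputs
$$h_i=F\big(B_K(i),(U_j)_{j\in B_K(i)},\theta\big),\qquad U=XW,$$
where $F$ is invariant under isomorphisms of rooted graphs. The main examples are message passing networks,
$$H^{0}=U,\qquad H_i^{l}=\phi_l\Big(H^{l-1}_i,\sum_{j\sim i}\psi_l(H_i^{l-1},H_j^{l-1};\theta);\theta\Big),\qquad h_i=H_i^K,\tag{1}$$
and graph convolutional networks (GCNs), with layers $H\mapsto\phi(SHW_l+b_l)$ and a linear last layer. A $K$-layer GCN has depth $K$ when $S$ is $A+I$ or its row normalisation. Symmetric normalisation needs one further round to compute degrees.

A GNN is *regular* if $k$, $k'$ and $F$ do not depend on $n$, $F$ is $C^1$ in $(U,\theta)$, and, locally uniformly in $\theta$,
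$$\|\nabla_UF\|\le C|B|^C,\qquad \|\nabla_\theta F\|\le C|B|^C(1+\|U_B\|).\tag{2}$$
Here $|B|$ is the number of nodes in the receptive field. GCNs with a Lipschitz $C^1$ activation are regular, with or without residual connections.

**Training.** The objective is $\mathcal J(W,\theta)=\frac1n\sum_i\ell(\bar y_i,h_i)$. It is *supervised* if $\ell(0,\cdot)=0$. Gradient descent with step sizes $\eta_t$ and weight decay $\omega$ is
$$(W_{t+1},\theta_{t+1})=(1-\eta_t\omega)(W_t,\theta_t)-\eta_t\nabla\mathcal J(W_t,\theta_t).\tag{3}$$
In (3), $\ell$ is assumed to be $C^1$ in $h$ with bounded derivative, as the logistic loss is. We start from a fixed $\theta_0$ and $W_0=\Xi D$. The matrix $D\in\mathbb R^{k\times k}$ is fixed, and $\Xi$ has independent $\mathcal N(0,1/d)$ entries.

**The limiting tree.** Let $\mathcal T$ be a Galton–Watson tree with root $o$ and Poisson$(c)$ offspring. The root label is uniform, and each child copies its parent's label with probability $(1+\kappa)/2$. Nodes belong to $R$ independently with probability $\rho$. Each node $v$ carries independent standard Gaussians $g_v^0,g_v^1,\dots$

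### 2.2 Exact Generalisation Error under Gradient Descent

**Definition 1 (Tree dynamics).** Start with the features $\tilde x_v=(\sqrt\lambda y_v+g_v^0,g_v^1,\dots,g_v^k)$. Let $\tilde W_0$ be $D$ with a zero row on top, and let $\tilde\theta_0=\theta_0$. For $t=0,1,\dots$:

1. Run the network on $\mathcal T$ with $U_v=\tilde W_t^\top\tilde x_v$ and $\tilde\theta_t$. Let $\tilde h^t$ be the output, and let $\tilde V_v=\sum_u\nabla_{U_v}\ell(\bar y_u,\tilde h_u^t)\in\mathbb R^k$ be the backpropagated error.
2. Apply Gram–Schmidt to the $k$ coordinates of $\tilde V$, with inner product $\mathbb E[f_of'_o]$, continuing the orthonormal list from earlier steps. For each new element $b$ of the list, append the feature $g_v+\sqrt\gamma\,b_v$ to $\tilde x_v$, where $g$ is the next unused Gaussian. Append a zero row to $\tilde W_t$.
3. Set
$$\tilde W_{t+1}=(1-\eta_t\omega)\tilde W_t-\eta_t\mathbb E[\tilde x_o\tilde V_o^\top],\qquad \tilde\theta_{t+1}=(1-\eta_t\omega)\tilde\theta_t-\eta_t\mathbb E\nabla_\theta\ell(\bar y_o,\tilde h^t_o).$$

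**Theorem 1 (Exact error of trained GNNs).** *Train a regular GNN by (3), and let $h^t$ be its output after $t$ steps. For each $t$, the empirical distribution of $(y_i,\bar y_i,h_i^t)_{i\le n}$ converges weakly, in probability, to the law of $(y_o,\bar y_o,\tilde h_o^t)$. If $\mathbb P(\tilde h_o^t=0)=0$, then in probability*
$$\mathcal L_u(h^t)\to\mathbb P(y_o\tilde h_o^t<0\mid o\notin R),\qquad \widehat{\mathcal L}_m(h^t)\to\mathbb P(y_o\tilde h_o^t<0\mid o\in R).$$
*The conclusions also hold for ReLU GCNs with a trainable bias in every layer, provided that $D$ is invertible, $\theta_0$ avoids a Lebesgue-null set, and each $\eta_t$ avoids a countable set determined by the earlier choices. In that case $\mathbb P(\tilde h_o^t=0)=0$.*

**Source of the generalisation gap.** Definition 1 is population gradient descent on at most $1+k(t+1)$ features, into which past errors leak with strength $\sqrt\gamma$. Without the leak, the features would be independent of $R$ and the two limits would agree.

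**Overfitting propagates labels.** Take $h=SXw$, $w_0=0$ and one step on the logistic loss. With $f=S^\top\bar y$ and $a=\mathbb E[y_of_o]$, Definition 1 gives
$$\tilde h^1\ \propto\ \lambda a\,Sy+\sqrt{\lambda a^2+\gamma\mathbb Ef_o^2}\;Sg+\gamma\,SS^\top\bar y,$$
where $g$ is standard Gaussian. The last term is label propagation, although the network never receives labels as input. Yang et al. (2024) describe a related effect in the kernel regime.

## 3 Optimal Generalisation of GNNs under Planted Models

### 3.1 The Optimal Error at Depth $K$

A *supervised GNN of depth $K$* is a GNN of depth $K$ whose parameters are an arbitrary, possibly randomised, function of the supervised objective $\mathcal J(\cdot,\cdot)$. No regularity is required. The architecture and the width may depend on $n$ and on $c,\kappa,\lambda,\gamma,\rho$. This covers gradient methods run for any length of time, as well as exact empirical risk minimisation.

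For a set $C$ of nodes, let $\mathcal G_K[C]=\bigcup_{i\in C}B_K(i)$, and define $\mathcal T_K[C]$ in the same way on the tree. We need two subtrees:

- $\mathcal S_K$ is the component of $o$ in $\mathcal T_K[R]$, and is empty if $o\notin\mathcal T_K[R]$;
- $\mathcal S_K^+$ is the component of $o$ in $\mathcal T_K[R\cup\{o\}]$.

For a subtree $\mathcal S\ni o$, define the posterior mean
$$\pi_{\mathcal S}(s)=\mathbb E\big[y_o\,\big|\,\mathcal T,\ R,\ (\bar y_v,\ \sqrt s\,y_v+g^0_v)_{v\in\mathcal S}\big],$$
and put $\pi_\emptyset=0$. Let
$$Q_K(s)=\mathbb E\,\pi_{\mathcal S_K}(s)^2,\qquad \Lambda(q)=\frac{\lambda^2q}{\gamma+\lambda q}.$$

**Theorem 2 (Optimal error of supervised GNNs).** *For every $K\ge1$, the equation $s=\Lambda(Q_K(s))$ has a unique positive solution $s_K$. Put*
$$\mathcal E_K=\tfrac12\,\mathbb E\big[\,1-|\pi_{\mathcal S_K^+}(s_K)|\ \big|\ o\notin R\,\big].$$

*(a) Every sequence of supervised GNNs of depth $K$ satisfies $\liminf_n\mathbb E\mathcal L_u\ge\mathcal E_K$.*

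*(b) For every $\varepsilon>0$, there are a regular network (1) of depth $K$, an initialisation $(D,\theta_0)$ and a number $T$, all independent of $n$, such that $T$ steps of (3) on the supervised logistic loss give $\limsup_n\mathbb E\mathcal L_u\le\mathcal E_K+\varepsilon$.*

**Reading the formula.** Training sees only $\mathcal G_K[R]$. The function $Q_K$ measures how well the labels there can be inferred from features of strength $s$. The function $\Lambda$ converts this knowledge into the accuracy with which $\mu$ can be estimated. A test node then adds its own receptive field.

**Training reaches beyond the receptive field.** The tree $\mathcal S_K^+$ may extend far beyond distance $K$. The network in (b) uses its first layer as a memory for each node, and successive gradient steps pass information along $\mathcal G_K[R]$. This network is designed for the purpose and depends on the model parameters. We do not claim that a standard GCN attains $\mathcal E_K$; its error is given by Theorem 1.

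### 3.2 Limits of the Transductive Rademacher Complexity

The TRC of a class $\mathcal H$ is $(\frac1m+\frac1{n-m})\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sigma^\top h$. Here the $\sigma_i$ are independent, take each of the values $\pm1$ with probability $m(n-m)/n^2$, and are zero otherwise.

**Theorem 3 (Classes of vanishing TRC).** *Let $c\kappa^2<1$. If the classes $\mathcal H_n\subseteq\{\pm1\}^n$ are determined by $(\mathcal G,X)$ and their TRC tends to zero in probability, then*
$$\liminf_n\mathbb E\min_{h\in\mathcal H_n}\mathcal L_u(h)\ge\frac12-\frac12\sqrt{\frac{\lambda}{1-c\kappa^2}} .$$
*In contrast, $\mathcal E_K\le\frac12-\frac12|\kappa|(1-e^{-c\rho})$ for every $K\ge1$.*

For $\kappa\ne0$ and weak features, a trained GNN of depth one therefore beats every member of every such class.

## 4 Influence of Depth and Unlabelled Nodes on the Generalisation Error

Define $Q_*$, $s_*$ and $\mathcal E_*$ as above, with $\mathcal T$ in place of both $\mathcal S_K$ and $\mathcal S_K^+$. Let $N_K=\sum_{j=0}^Kc^j$, and let $\Phi$ be the standard normal distribution function.

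**Theorem 4 (Depth and unlabelled nodes).**

*(a) For every $\varepsilon>0$, an iteration of AMP–BP type with $O(nd)$ expected operations has limiting test error at most $\mathcal E_*+\varepsilon$.*

*(b) We have $\mathcal E_1>\mathcal E_2>\cdots$. There is $\delta>0$ such that all supervised GNNs, even of depth growing with $n$, satisfy $\liminf_n\mathbb E\mathcal L_u\ge\mathcal E_*+\delta$.*

*(c) We have $\mathcal E_K\ge\frac12-\frac12\big(\rho N_{2K}+\lambda N_K\sqrt{\rho/\gamma}\big)$. If $\lambda^2>\gamma$, then for every $\rho$,*
$$\mathcal E_*\le\Phi\Big(-\sqrt{(\lambda^2-\gamma)/(\lambda+\gamma)}\Big).$$

*(d) If the unlabelled nodes receive the loss $\ell(0,h)=\tanh h$, then Theorem 2(b) holds at depth one with $\mathcal E_*$ in place of $\mathcal E_1$.*

**Size of the gap.** The constant $\delta$ comes from components without labels, and is small when $c$ is large. At fixed depth, (c) shows that the gap can be arbitrarily close to $1/2$. For $c>1$, depth of order $\log(1/\rho)$ is necessary to stay away from random guessing as $\rho\to0$.

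**Role of depth.** By (d), depth is not needed to express the best message passing rule. Under a supervised loss, its value lies in exposing more of the data to training.

## 5 Conclusion

Under the sparse high-dimensional CSBM, both the error of a trained GNN and the best error available at each depth can be determined exactly. Supervised GNNs are strictly suboptimal because their objective ignores part of the unlabelled data.

Theorem 1 keeps the width and the number of steps fixed as $n\to\infty$, whereas the lower bound of Theorem 2 needs neither restriction. Exact errors for longer training remain open, as does the question of how close standard architectures can come to $\mathcal E_K$.

# Appendix

A: Notation
B: Proof of Theorem 1
C: Proof of Theorem 2(a)
D: Proof of Theorem 2(b)
E: Proof of Theorem 3
F: Proof of Theorem 4

## A Notation

Unmarked norms are Euclidean or Frobenius, and $\odot$ is the entrywise product. We write $u\approx v$ if $\|u-v\|=o_P(\sqrt n)$. We use the standard bound $\|X\|_{\rm op}=O_P(\sqrt n)$.

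A *field* $f$ assigns to a node $i$ a measurable, isomorphism-invariant function $f_i$ of a ball of fixed radius around $i$. The ball is marked by $y$, $\bar y$ and finitely many independent Gaussians per node. We require $|f_i|$ to be bounded by a polynomial in the size of the ball and its marks. A field can be evaluated on $\mathcal G$ or on $\mathcal T$.

Marked balls around finitely many fixed nodes of $\mathcal G$ converge in total variation to independent copies of the ball in $\mathcal T$. This is the standard branching process coupling; see Mossel et al. (2015). The ball sizes have bounded moments of all orders. Chebyshev's inequality therefore gives, for every field,
$$\frac1n\sum_if_i\to\mathbb Ef_o\quad\text{in probability}.\tag{4}$$
By Cauchy–Schwarz, for fixed $r$ and $C$, uniformly over sets $I$ of nodes,
$$\sum_{i\in I}|B_r(i)|^C\le O_P(1)\sqrt{n|I|}.\tag{5}$$

## B Proof of Theorem 1: Exact Error of Trained GNNs

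### B.1 One multiplication by the feature matrix

A *frame* consists of the following objects, all measurable for a $\sigma$-field $\mathcal F$ that also determines $(\mathcal G,y,R,\mu,W_0)$:

- a matrix $O$ with $J+1$ orthonormal columns, the first being $\mu/\|\mu\|$;
- independent standard Gaussian vectors $g^0,\dots,g^J\in\mathbb R^n$, independent of $(\mathcal G,y,R)$;
- fields $b^0=0,b^1,\dots,b^J$, where $b^j$ uses only the Gaussians $g^0,\dots,g^{j-1}$, and the non-zero $b^j$ are orthonormal on $\mathcal T$;
- a subspace $L\subseteq\mathbb R^n$ containing all $b^j$, whose dimension is the number of non-zero $b^j$.

Let $\tilde X$ have columns $g^j+\sqrt\gamma\,b^j+\mathbf 1\{j=0\}\sqrt\lambda\,y$ and rows $\tilde x_i$. We require two properties.

**(F1)** $XO\approx\tilde X$.

**(F2)** Given $\mathcal F$, the matrix $X(I-OO^\top)$ has the law of $P_L^\perp Z(I-OO^\top)$, where $Z$ is standard Gaussian.

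**Lemma 1 (Extending a frame).** *Let $f$ be a field in the Gaussians of a frame. If $f$ is not in the span of the $b^j$ on $\mathcal T$, the frame extends by one column whose field is the normalised Gram–Schmidt residual $b$ of $f$. Once $f$ is in the span, every $V\approx f$ satisfies*
$$\tfrac1nX^\top V=O\,\mathbb E[\tilde x_of_o]+o_P(1).$$

*Proof.* Let $v$ be the unit vector along $P_L^\perp b$, or any unit vector in $L^\perp$ if this projection vanishes. It is $\mathcal F$-measurable, and $\sqrt n\,v\approx b$ by (4). Put
$$a=(I-OO^\top)X^\top v,\qquad w=a/\|a\|,\qquad L'=L+\mathbb Rv .$$
By (F2), given $\mathcal F$, the vector $a$ is standard Gaussian in dimension $d-J-1$ and independent of $P_{L'}^\perp X(I-OO^\top)$. Hence $\|a\|=\sqrt d+O_P(1)$, and
$$Xw=\|a\|v+P_{L'}^\perp Xw .$$
Given $\mathcal F$ and $a$, the last term is standard Gaussian on $L'^\perp$ and independent of $X(I-OO^\top-ww^\top)$. Adding an independent standard Gaussian on $L'$, whose norm is $O_P(1)$, turns it into a standard Gaussian vector $g^{J+1}$. Thus $Xw\approx g^{J+1}+\sqrt\gamma\,b$. Append $w$ to $O$, replace $L$ by $L'$, and add $a$ and $g^{J+1}$ to $\mathcal F$. Both (F1) and (F2) persist.

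If $f$ is in the span, then $V\approx f\approx P_Lf$ by (4). By (F2), $X^\top P_Lf=OO^\top X^\top P_Lf$. Therefore $\frac1nX^\top V=\frac1nO\tilde X^\top f+o_P(1)$, and (4) finishes the proof. ∎

### B.2 Main proof

We show by induction on $t$ that there is a frame whose features are those of Definition 1 and for which
$$W_t=O\tilde W_t+o_P(1),\qquad\theta_t=\tilde\theta_t+o_P(1).\tag{6}$$
For $t=0$, orthonormalise $\mu$ and the columns of $\Xi$ to get $O$. Let the $g^j$ be the columns of $(X-y\mu^\top)O$, and take all $b^j=0$ and $L=\{0\}$.

Assume (6). Then $U=XW_t\approx\tilde U=\tilde X\tilde W_t$. For each $\varepsilon>0$, only $o_P(n)$ nodes satisfy $\|U_j-\tilde U_j\|>\varepsilon$. By (5), only $o_P(n)$ nodes lie within distance $2K$ of these.

Consequently, at a uniformly random node $i$, the inputs $(U,\theta_t)$ and $(\tilde U,\tilde\theta_t)$ differ by $o_P(1)$ on $B_{2K}(i)$. The second input converges in law to its version on $\mathcal T$. By continuity, the same is true of the outputs, the backpropagated errors and the $\theta$-gradients at $i$. Together with (4), this proves the theorem at time $t$.

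By (2), the true and the limiting backpropagated errors at $i$ are bounded by a polynomial in $|B_{2K}(i)|$. Hence (5) gives $V\approx\tilde V$. Since $\nabla_W\mathcal J=\frac1nX^\top V$, applying Lemma 1 to the $k$ columns gives the first part of (6) at time $t+1$.

For the second part, let $I$ be any set of $o_P(n)$ nodes and $I'$ its $K$-neighbourhood. By (2), the contribution of $I$ to $\nabla_\theta\mathcal J$ is at most
$$\frac{C'}n\sum_{j\in I'}|B_{2K}(j)|^{C'}(1+\|U_j\|).$$
This is $o_P(1)$ by Cauchy–Schwarz and (5), and likewise with $\tilde U$. Convergence at a random node and (4) now give $\nabla_\theta\mathcal J\to\mathbb E\nabla_\theta\ell(\bar y_o,\tilde h_o^t)$.

### B.3 ReLU networks

ReLU GCNs satisfy (2). The proof above needs continuity of the gradients only at almost every limiting input. It therefore suffices to show that, almost surely, no pre-activation or output on $\mathcal T$ is zero.

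Fix a finite ball, a unit and an activation pattern. The pre-activation is then affine in $U$. Its constant term is a polynomial in $\theta$, which is non-zero because it contains the unit's bias. There are countably many such polynomials. Call time $t$ *generic* if none of them vanishes at $\tilde\theta_t$ and $\tilde W_t$ has rank $k$.

Time $0$ is generic for almost every $\theta_0$. The next parameters are affine in $\eta_t$, and equal the current ones at $\eta_t=0$. Genericity thus passes to time $t+1$ for all but countably many $\eta_t$.

At a generic time, each of these affine functions is either a non-zero constant or a non-constant affine function of the features $\tilde x_v$. In the second case, let $j$ be the last feature coordinate with a non-zero coefficient. Given the tree, $g^j$ is independent of the labels, of $b^j$ and of all earlier coordinates. So the function has no atom. ∎

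## C Proof of Theorem 2(a): Lower Bound for Supervised GNNs

### C.1 Channel calculus

We consider symmetric channels with a uniform input in $\{\pm1\}$, and use the following notation.

- $\nu\preceq\nu'$ means that $\nu$ can be simulated from $\nu'$.
- $\nu*\nu'$ returns conditionally independent outputs of both channels.
- $[a]\nu$ multiplies the input by an independent sign of mean $a$ and then applies $\nu$. This multiplies the posterior mean by $a$.
- $\mathsf I$ is the noiseless channel, and $\mathsf G_s$ is $y\mapsto\sqrt s\,y+g$.

Both operations preserve $\preceq$, and $\mathsf G_s*\mathsf G_{s'}$ is equivalent to $\mathsf G_{s+s'}$. Every symmetric channel is equivalent to $[x]\mathsf I$ with a random, revealed $x\in[0,1]$. The order $\preceq$ is the convex order of posterior means (Blackwell, 1953), so it survives weak limits.

The stringy tree lemma (Evans et al., 2000; see Yu and Polyanskiy, 2022, Theorem 8) is the first of the inequalities
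$$[a](\nu*\nu')\preceq[a]\nu*[a]\nu',\qquad [a]\mathsf G_s\preceq\mathsf G_{a^2s}.\tag{7}$$
For the second, apply the first to $N$ copies of $\mathsf G_{s/N}$. The log-likelihood ratio of $[a]\mathsf G_{s/N}$ at output $z$ is $2\operatorname{artanh}(a\tanh(z\sqrt{s/N}))$. Given input $+1$, the sum of $N$ copies converges to $\mathcal N(2a^2s,4a^2s)$, which is the corresponding law for $\mathsf G_{a^2s}$.

**Lemma 2 (Posterior means on trees).** *Fix a locally finite rooted tree $\mathcal S$, its set of labelled nodes, $s>0$ and $j\in\{1,2\}$. Let $\pi^r_{\mathcal S}(s)$ be the posterior mean when the labels at depth $r$ are also revealed.*

*(a) $\mathbb E|\pi_{\mathcal S}(s)|^j$ is non-decreasing in $s$, and $s^{-j/2}\,\mathbb E|\pi_{\mathcal S}(s)|^j$ is non-increasing.*

*(b) There are $a_r\uparrow1$, depending only on $s$, with $a_r^j\,\mathbb E|\pi^r_{\mathcal S}(s)|^j\le\mathbb E|\pi_{\mathcal S}(s)|^j$.*

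*(c) If no node is labelled, then $\mathbb E\pi_{\mathcal S}(s)^2\le s\sum_{v\in\mathcal S}\kappa^{2\operatorname{depth}(v)}$.*

*Proof.* Let $\nu_r(s)$ be the channel from $y_o$ to the observations at depth less than $r$. Let $\nu_r^+(s)$ also reveal the labels at depth $r$. For $r\ge1$, both equal $\mathsf I$ at a labelled root. At an unlabelled root, both satisfy the recursion
$$\nu_{r+1}=\mathsf G_s*\mathop{*}_{v\text{ child of }o}[\kappa]\nu_{r,v}.$$

(a) The first claim is data processing. By (7) and induction, $[a]\nu_r(s)\preceq\nu_r(a^2s)$ for $a\in[0,1]$. Letting $r\to\infty$ gives the second claim.

(b) We construct $a_r$ with $[a_r]\nu_r^+\preceq\nu_r$ for all trees, starting from $a_0=0$. Labelled roots are trivial. At an unlabelled root, put $a=a_r$ and split $\mathsf G_s$ into $\mathsf G_{(1-a^2)s}*\mathsf G_{a^2s}$. The induction hypothesis and (7) give
$$\nu_{r+1}\succeq\mathsf G_{(1-a^2)s}*[a]\nu_{r+1}^+ .$$
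For $x\le a<1$, the best guess of the input of $\mathsf G_{(1-a^2)s}*[x]\mathsf I$ has correlation strictly above $x$, since Gaussian likelihood ratios are unbounded. Let $\varepsilon(a)$ be the smallest gain over $x\in[0,a]$. This function is positive and continuous on $[0,1)$, and $a+\varepsilon(a)<1$.

Write $\nu_{r+1}^+$ as $[x]\mathsf I$ with revealed $x$. The best guess then has correlation at least $ax+\varepsilon(a)\ge(a+\varepsilon(a))x$. We may therefore take $a_{r+1}=a_r+\varepsilon(a_r)$, and this sequence tends to one.

(c) By (7) and induction, $\nu_r\preceq\mathsf G_t$ for $t=s\sum_v\kappa^{2\operatorname{depth}(v)}$. Under $\mathsf G_t$, the posterior mean has second moment $t(1+o(1))$ as $t\to0$. By (a), that moment is at most $t$ for all $t$. ∎

**The fixed point.** By (a), $Q_K$ is non-decreasing and $Q_K(s)/s$ is non-increasing. In particular $Q_K$ is continuous on $(0,\infty)$. Also $\rho\le Q_K\le1$. Hence
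$$\frac{\Lambda(Q_K(s))}s=\frac{\lambda^2}{\gamma s/Q_K(s)+\lambda s}\tag{8}$$
decreases continuously and strictly from $\infty$ to $0$. So $s_K$ exists and is unique, and the same holds for $s_*$.

### C.2 Overlaps

Consider a sequence of random vectors $\xi$ and data $\mathcal D$ such that $\mathbb P(\|\xi\|\le\beta)\to1$ for a constant $\beta$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal D$. Define
$$\operatorname{ov}(\xi\mid\mathcal D)=\inf\{s:\ \mathbb P(|\langle\xi,\xi'\rangle|>s)\to0\}.$$
By Markov's inequality, $\operatorname{ov}(\xi\mid\mathcal D)\le s$ if $\limsup\mathbb E\langle\xi,\xi'\rangle^p\le s^p$ for all even $p$. The converse holds for bounded $\xi$.

**Lemma 3 (Overlap calculus).**

*(a) Discarding data does not increase the overlap.*

*(b) Revealing a variable that takes, given $\mathcal D$, a tight number of values does not increase the overlap.*

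*(c) Let $\sigma$ be a random vector of tight norm, independent of $\xi$ given $\mathcal D$. Let $Y=\sigma\xi^\top+Z$, with fresh standard Gaussian noise $Z$. If $s>\operatorname{ov}(\xi\mid\mathcal D)$, then $Y$ can be simulated from $\mathcal D$ and $\sqrt s\,\sigma+g$, with $g$ standard Gaussian, up to an error $o(1)$ in total variation for $(\sigma,\mathcal D,Y)$.*

*Proof.* By truncation, assume $\|\xi\|\le\beta$.

(a) Apply Jensen's inequality to $\mathbb E\langle\xi,\xi'\rangle^p=\mathbb E\|\mathbb E[\xi^{\otimes p}\mid\mathcal D]\|^2$.

(b) By tightness, we may assume that there are at most $N$ values. Treat separately those of conditional probability below $\varepsilon$. An event for $(\xi,\xi')$ that had probability $u$ now has probability at most $N\varepsilon+u/\varepsilon$.

(c) Fix $\delta>0$. Repeatedly reveal, to precision $\delta$, the projection of $\xi$ on the top eigenvector of its current conditional covariance $\Sigma$. Each step lowers $\mathbb E\operatorname{Tr}\Sigma$ by at least $\mathbb E\|\Sigma\|_{\rm op}-\delta^2$. After at most $\beta^2/\delta^2+1$ steps, we reach $\mathbb E\|\Sigma\|_{\rm op}\le2\delta^2$.

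The revealed variables take boundedly many values. They are independent of $\sigma$ given $\mathcal D$, so the simulator can sample them. Let $\bar\xi$ be the resulting conditional mean. Since $\|\bar\xi\|^2$ is the conditional mean of $\langle\xi,\xi'\rangle$, part (b) gives $\|\bar\xi\|^2\le s$ with probability $1-o(1)$. On this event, $\sigma\bar\xi^\top+Z$ can be simulated from $\sqrt s\,\sigma+g$.

Given $\sigma$, $\mathcal D$ and the revealed variables, the $\chi^2$-divergence of $Y$ from $\sigma\bar\xi^\top+Z$ is
$$\mathbb E\exp\big(\|\sigma\|^2\langle\xi-\bar\xi,\xi'-\bar\xi\rangle\big)-1\le C(\|\sigma\|,\beta)\,\|\Sigma\|_{\rm op}.$$
Indeed, the inner product is bounded and centred, with second moment $\|\Sigma\|^2\le\beta^2\|\Sigma\|_{\rm op}$. Let $\delta\to0$ slowly with $n$. ∎

We apply (c) to the quantities
$$\mathbb E\big[\mathbb E(f\mid\text{data})^2\big]=\sup_\varphi\mathbb E[2f\varphi-\varphi^2],\qquad \mathbb E|\mathbb E(f\mid\text{data})|=\sup_{|\varphi|\le1}\mathbb E[f\varphi],$$
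where $\varphi$ ranges over functions of the data. They are continuous in total variation for bounded $f$. By truncation, the same holds when $f$ has a fixed square-integrable law.

### C.3 Main proof

By symmetry, it suffices to bound the best prediction at node $n$. Let $\mathcal G'=\mathcal G_K[R\cup\{n\}]$. Let $\mathcal D$ consist of $\bar y$, the graph $\mathcal G'$ and the features of its nodes. These data determine both the supervised objective and the receptive field of node $n$. So $h_n$ is a randomised function of $\mathcal D$. Put
$$\xi_i=y_i\mathbf 1\{i\in\mathcal G'\}/\sqrt n,\qquad\bar q=\operatorname{ov}(\xi\mid\mathcal D),\qquad\bar s=\operatorname{ov}(\mu\mid\mathcal D).$$

**Step 1: $\bar s\le\Lambda(\bar q)$.** Fix an even $p$ and let $\sigma_j=\sqrt d\,\mu_j$. By exchangeability of the feature coordinates,
$$\mathbb E\langle\mu,\mu'\rangle^p=\mathbb E\big[\mathbb E(\sigma_1\cdots\sigma_p\mid\mathcal D)^2\big]+o(1).$$
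After padding with independent noise outside $\mathcal G'$, the $j$th observed feature column is $\sigma_j\sqrt{n/d}\,\xi$ plus standard Gaussian noise. The variables $\sigma_1,\dots,\sigma_p$ are independent of $\xi$ and of the data without these $p$ columns.

Let $q>\bar q$. By Lemma 3(a) and (c), replacing these columns by the scalars $\sqrt{q/\gamma}\,\sigma_j+g_j$ gives an asymptotic upper bound. The $\sigma_j$ are independent $\mathcal N(0,\lambda)$ variables, so this bound is $\Lambda(q)^p$. Let $q\downarrow\bar q$.

**Step 2: $\bar q\le Q_K(s)$ for every $s>\bar s$.** By exchangeability of the nodes other than $n$,
$$\mathbb E\langle\xi,\xi'\rangle^p=\mathbb E\big[\mathbf 1\{1,\dots,p\in\mathcal G'\}\,\mathbb E(y_1\cdots y_p\mid\mathcal D)^2\big]+o(1).\tag{9}$$
Fix $r\ge1$. Let $I$ be the set of nodes of $\mathcal G'$ at $\mathcal G'$-distance less than $r$ from $\{1,\dots,p\}$, and let $\partial$ be the set at distance $r$. Both have tight size. Form $\mathcal D^-$ by removing the features on $I$ and revealing $y_\partial$. By Lemma 3(a) and (b), $\operatorname{ov}(\mu\mid\mathcal D^-)\le\bar s$.

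Call a node *inner* if it is within distance $K-1$ of $R\cup\{n\}$. The inner nodes are determined by $(\mathcal G',R)$, and observing $\mathcal G'$ amounts to observing all pairs with an inner endpoint. The likelihood of $\mathcal G'$ is thus proportional to
$$\prod_{ij\in E(\mathcal G')}(1+\kappa y_iy_j)\ \exp\Big(\beta_n\sum y_iy_j\Big),\qquad\beta_n=O(1/n),\tag{10}$$
where the sum runs over non-adjacent pairs with an inner endpoint.

By (4), the sums of $y_i$ over all nodes and over the inner nodes are both $o_P(n)$. The exponent in (10) therefore changes by $o_P(1)$, uniformly over changes of $y_I$. At a cost $o(1)$ in total variation, we may resample $y_{I\setminus R}$ from the edge factors alone, and then generate the features on $I$. This law depends only on $\mathcal D^-$, so $y_I$ is now independent of $\mu$ given $\mathcal D^-$.

Apply Lemma 3(c), with $\mu$ in place of $\xi$ and $\sigma=y_I$. It replaces the features on $I$ by $\sqrt s\,y_i+g_i$. The $p$ neighbourhoods are asymptotically disjoint and independent, and each is distributed as the first $r$ levels of $\mathcal S_K$. The posterior factorises over them. Hence the limit superior of (9) is at most
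$$\big(\mathbb E\pi^r_{\mathcal S_K}(s)^2\big)^p\le\big(a_r^{-2}Q_K(s)\big)^p,$$
by Lemma 2(b). Let $r\to\infty$.

**Step 3: the test node.** If $\bar s>0$, Steps 1 and 2 give $\bar s\le\Lambda(Q_K(\bar s))$. In all cases, (8) yields $\bar s\le s_K$.

Repeat the argument of Step 2 with the single root $n$, whose neighbourhood in $\mathcal G'$ converges to $\mathcal S_K^+$. For $s>s_K$, it gives
$$\limsup_n\mathbb E\big[\mathbf 1\{n\notin R\}\,|\mathbb E(y_n\mid\mathcal D)|\big]\le\mathbb E\big[\mathbf 1\{o\notin R\}\,|\pi_{\mathcal S_K^+}(s)|\big].$$
Let $s\downarrow s_K$, using Lemma 2(a). Every prediction from $\mathcal D$ has conditional error at least $\frac12(1-|\mathbb E(y_n\mid\mathcal D)|)$. Since $m/n\to\rho$, the claim follows. ∎

## D Proof of Theorem 2(b): Gradient Descent Attains the Bound

We show that gradient descent can run certain programs, and that these programs can store a value at each node. We then use the stored values to run message passing on $\mathcal G_K[R]$. Throughout, $P=XX^\top/n$.

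### D.1 Gradient descent runs programs

For $j\in\{0,K-1\}$ and $z_1,z_2,z_3\in\mathbb R^n$, consider the vectors
$$f=z_1\odot(I+A)^j(z_2\odot\bar y),\qquad z_3\odot Af,\qquad f\odot Az_3 .\tag{11}$$
A *program* is a finite list $u^1,\dots,u^k\in\mathbb R^n$, specified by rules that do not depend on $n$. Each entry is one of the following:

- a *seed* $Xw$, with $w$ taken from a fixed supply of independent $\mathcal N(0,I/d)$ vectors;
- a vector $PV$, where $V$ has a form in (11) and $z_1,z_2,z_3$ are bounded, Lipschitz, $C^1$ nodewise functions of earlier entries.

**Lemma 4 (Emulation).** *Take a program and a regular network (1) of depth $K$, with fixed parameters, that acts on its entries. Some regular network (1) of depth $K$ returns the same output after finitely many steps of (3) on the supervised logistic loss.*

*Proof.* Use one column of $W$ per entry. Initialise the seed columns at random and the others at zero. Take $\eta_t=1$, $\omega=1/2$ and a scalar parameter $\theta_0=1$. Define
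$$h=\sum_{t=0}^T\chi_t(\theta)F_t(U),$$
where the smooth functions $\chi_t$ have disjoint supports and $\chi_t=1$ near $2^{-t}$. The $\theta$-gradient vanishes along the trajectory. Hence $\theta_t=2^{-t}$, and only $F_t$ is active at step $t$.

Suppose that the next entry to be created is $PV$. Each vector in (11) equals $M^\top\bar y$. With $D_a=\operatorname{diag}(z_a)$, the matrix $M$ is respectively
$$D_2(I+A)^jD_1,\qquad D_2(I+A)^jD_1AD_3,\qquad D_2(I+A)^jD_1\operatorname{diag}(Az_3).$$
Let $u$ be the column of $U$ reserved for this entry, and put $F_t=2M\tanh(u)$. This map uses at most $K$ rounds of aggregation and satisfies (2).

At step $t$ we have $u=0$. So $h=0$, and the gradients in all other columns vanish. The logistic loss has derivative $-\bar y_i/2$ at zero, so the step sets $u=PV$. Weight decay rescales the existing columns by known powers of two, which the later $F_t$ undo.

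Let $F_T$ be the given network. Running all the $F_t$ in parallel channels gives a network of the form (1). ∎

### D.2 Programs can store vectors

Call a sequence of random vectors $z\in\mathbb R^n$ *computable* if, for each $\varepsilon>0$, there are a program and a Lipschitz $C^1$ nodewise function $\varphi$ with
$$\limsup_n\mathbb P\big(\|z-\varphi(u^1,\dots,u^k)\|>\varepsilon\sqrt n\big)\le\varepsilon .$$
Programs can be concatenated. Computability is therefore preserved by Lipschitz nodewise functions of finitely many vectors, by products of bounded vectors, by $\approx$, and by limits in the displayed sense. For bounded $z$, we can choose $\varphi$ with a bound independent of $\varepsilon$.

Call $V$ *admissible* if it has a form in (11) with bounded computable $z_1,z_2,z_3$. Replacing these by bounded approximations, with errors $\delta_i$ at node $i$, changes $V$ by a vector of squared norm at most
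$$C\sum_i|B_{2K}(i)|^C\|\delta_i\|^2\le O_P(\sqrt n)\,\|\delta\| .$$
Since $\|P\|_{\rm op}=O_P(1)$, the vector $PV$ is computable whenever $V$ is admissible.

**Lemma 5 (Memory).** *Let $V$ be admissible, with $(X,V)$ independent of the supply of vectors $w$. Then $V$ is computable.*

*Proof.* Let $\zeta=\operatorname{sign}(Xw)\odot\operatorname{sign}(Xw')$ for two seeds. This vector is computable, because only a fraction $O(\delta)$ of the entries of a seed lie in $[-\delta,\delta]$. The vector $\zeta\odot V$ is admissible, so $\zeta\odot P(\zeta\odot V)$ is computable.

Given $(X,V)$, the mean of this vector is $(\Sigma\odot P)V$, where
$$\Sigma_{ij}=\Big(\frac2\pi\arcsin\frac{\langle x_i,x_j\rangle}{\|x_i\|\|x_j\|}\Big)^2 .$$
Gaussian tail bounds give $\max_i|P_{ii}-\gamma|=o_P(1)$ and $\max_{i\ne j}|P_{ij}|=O_P(\sqrt{\log n/n})$. The off-diagonal entries of $\Sigma\odot P$ are thus uniformly $O_P((\log n/n)^{3/2})$. It follows that $\|\Sigma\odot P-\gamma I\|_{\rm op}=o_P(1)$.

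An average over $N$ independent pairs of seeds has total conditional variance at most $\|P\|_{\rm op}^2\|V\|^2/N=O_P(n/N)$. For a large constant $N$, it approximates $\gamma V$. ∎

All vectors used below satisfy the independence condition. First, $\bar y$ is admissible and hence computable. So is the integer vector $\nu=(I+A)^{K-1}(\bar y\odot\bar y)$. Then $\iota=\min(\nu,1)$ is computable, and it indicates the nodes within distance $K-1$ of $R$.

Let $z$ be bounded and computable. In (11), the choices $j=K-1$, $z_2=\bar y$ and $z_1=z/\max(\nu,1)$ give $f=\iota\odot z$. Let $A_K$ be the adjacency matrix of $\mathcal G_K[R]$, and $\chi$ the indicator of its nodes. Then
$$A_Kz=A(\iota\odot z)+\iota\odot A\big((1-\iota)\odot z\big),\qquad \chi\odot z=\iota\odot z+\frac{(1-\iota)\odot z}{\max(A\iota,1)}\odot A\iota .$$
Both are sums of admissible vectors. Consequently,
$$A_Kz,\qquad\chi\odot z,\qquad P(\chi\odot z)\qquad\text{are computable.}\tag{12}$$

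### D.3 Belief propagation

Suppose that $z=\sqrt s\,y+g$ is computable, where $g$ is standard Gaussian and independent of $(\mathcal G,y,R)$. Put
$$\Psi(\bar y,x)=\bar y\operatorname{artanh}\kappa+(1-\bar y^2)\operatorname{artanh}(\kappa\tanh x).$$
Belief propagation on $\mathcal G_K[R]$ is the recursion
$$M^0_{j\to i}=0,\qquad H_i^r=\sqrt s\,z_i+\sum_j(A_K)_{ij}M^r_{j\to i},\qquad M_{j\to i}^{r+1}=\Psi(\bar y_j,H_j^r-M^r_{i\to j}).\tag{13}$$

We claim that every $H^r$ is computable. By induction, $M^r_{j\to i}$ is a bounded Lipschitz function of the states $(\bar y,H^0,\dots,H^{r-1})$ at $i$ and $j$. Cut this function off where either state is large. By (5), the effect on $H^r$ is arbitrarily small.

By Stone–Weierstrass, the cut-off function is a uniform limit of sums $\sum_a\varphi_a(i)\psi_a(j)$, where the factors are bounded Lipschitz functions of the two states. The sum in (13) is then approximated by $\sum_a\varphi_a\odot A_K\psi_a$. This vector is computable by (12), after truncating $A_K\psi_a$, which is bounded by a multiple of the degree. The claim follows.

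Define the field
$$V^r=\chi\odot\big(\bar y+(1-\bar y^2)\odot\tanh H^r\big).$$
By (12), both $V^r$ and $PV^r$ are computable. On the tree, $V_o^r$ is the posterior mean given the observations in $\mathcal S_K$ up to depth $r$. Hence
$$\mathbb E[y_oV_o^r]=\mathbb E(V_o^r)^2\ \uparrow\ Q_K(s)\qquad(r\to\infty).\tag{14}$$

### D.4 Reaching the fixed point

We use the frames of Appendix B, starting from the single column $\mu/\|\mu\|$. Write $G=(g^0,\dots,g^J)$. Call $s>0$ *attainable* if there are a frame and a deterministic unit vector $a$ such that $XOa$ and $z=\sqrt s\,y+Ga$ are both computable.

Let $s$ be attainable, and put $V=V^r$ and $q=\mathbb EV_o^2$. Extend the frame by Lemma 1, padding $a$ with a zero if needed. On the tree, $V=\sum_jv_jb^j$, where $v_0=0$ and $\|v\|^2=q$. The field $V$ depends on $G$ only through $Ga$, so $\mathbb E[G_oV_o]=\tau a$ for a scalar $\tau$. Therefore
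$$\mathbb E[\tilde x_oV_o]=\tau a+a',\qquad a'=\sqrt\lambda\,q\,e_0+\sqrt\gamma\,v,\qquad\|a'\|^2=\lambda q^2+\gamma q,$$
where $e_0$ is the coordinate vector of index zero. Lemma 1 and (F1) give
$$XOa'\approx PV-\tau XOa,\qquad XOa'-\gamma V\approx\lambda q\,y+Ga'.\tag{15}$$
Both vectors are computable. Dividing by $\|a'\|$ shows that $\lambda^2q^2/\|a'\|^2=\Lambda(q)$ is attainable.

The same calculation with $V=\bar y$ and $\tau=0$ shows that $\Lambda(\rho)$ is attainable. Let $s^\dagger\le\lambda$ be the supremum of the values generated in this way. By (14) and continuity, $s^\dagger\ge\Lambda(Q_K(s^\dagger))$. Hence $s^\dagger\ge s_K$ by (8).

### D.5 The final forward pass

Choose an attainable $s\ge s_K-\delta$ and a large $r$. On all edges of $\mathcal G$, initialise the messages
$$\widehat M^1_{j\to i}=\Psi\big(\bar y_j,\ H_j^r-(\iota_i+\iota_j-\iota_i\iota_j)M^r_{i\to j}\big).$$
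Continue (13) with $A$ in place of $A_K$, and output $\widehat H^K$. This is a network (1) with $K$ rounds, acting on the computable states $(\bar y,\iota,H^0,\dots,H^r)$.

The factor $\iota_i+\iota_j-\iota_i\iota_j$ indicates the edges of $\mathcal G_K[R]$. At an unlabelled root of $\mathcal T$, the value $\tanh\widehat H_o^K$ is therefore the posterior mean given $\mathcal S_K^+$ up to depth $K+r$. The law of $\widehat H_o^K$ has no atom, because it contains the root's independent Gaussian term. By (4), martingale convergence and Lemma 2(a), its limiting test error is at most $\mathcal E_K+\varepsilon/2$ for small $\delta$ and large $r$.

Finally, replace the states by sufficiently accurate approximations from one program, keeping the approximations of $\bar y$ and $\iota$ bounded. The resulting network is regular. By continuity, (5) and the absence of an atom, its limiting error is larger by at most $\varepsilon/2$. Lemma 4 completes the proof. ∎

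## E Proof of Theorem 3: Classes of Vanishing TRC

Choose $h$ to match the non-zero $\sigma_i$ on a largest shattered set, using only the $\sigma_i$ on that set. This shows that the TRC is at least $2\operatorname{VCdim}(\mathcal H_n)/n$. The Sauer–Shelah lemma then gives $\mathbb E\log|\mathcal H_n|=o(n)$.

Since $R$ is independent of $(\mathcal H_n,y)$, Hoeffding's inequality and a union bound let us replace $\mathcal L_u$ by the error over all nodes. Let $h^*$ minimise the latter. Its entropy given $(\mathcal G,X,\mu)$ is $o(n)$.

Order the nodes uniformly at random as $i_1,i_2,\dots$ Let $\mathcal D_j$ consist of $\mathcal G$, $X$, $\mu$, this order and $y_{i_1},\dots,y_{i_{j-1}}$. By the chain rule,
$$\sum_{j\le\varepsilon n}I(y_{i_j};h^*\mid\mathcal D_j)=o(n).$$
For some $j\le\varepsilon n$, Pinsker's inequality therefore yields
$$\tfrac1n\mathbb E\langle y,h^*\rangle=\mathbb E[y_{i_j}h^*_{i_j}]\le\mathbb E|\mathbb E(y_{i_j}\mid\mathcal D_j)|+o(1).$$

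Reveal all labels at distance at least $r$ from $i_j$. Except with probability $O_r(\varepsilon)$, no earlier node is closer than that. Given $\mu$, the features reduce to the scalars $\|\mu\|y_i+g_i$. The argument following (10), with all pairs observed, removes the non-edge factors.

By Lemma 2(b) and (c), the right side above is asymptotically at most
$$a_r^{-1}\Big(\lambda\sum_{l\ge0}(c\kappa^2)^l\Big)^{1/2}+O_r(\varepsilon).$$
Letting $\varepsilon\to0$ and then $r\to\infty$ proves the first claim.

For the second claim, the root has a labelled neighbour with probability $1-e^{-c\rho}$. That label, multiplied by $\operatorname{sign}\kappa$, has correlation $|\kappa|$ with $y_o$. ∎

## F Proof of Theorem 4: Depth and Unlabelled Nodes

(a) Run (13) and (15) directly, with $A_K=A$ and $\chi=\mathbf 1$. By (5) and $\|P\|_{\rm op}=O_P(1)$, the errors $o_P(\sqrt n)$ in (15) remain of that order over finitely many rounds. Sections D.4 and D.5 then give limiting error at most $\mathcal E_*+\varepsilon$. Each round uses a constant number of passes over the edges and one multiplication by each of $X^\top$ and $X$.

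(b) The trees $\mathcal S_K$ and $\mathcal S_K^+$ increase with $K$. With positive probability, $\mathcal S_K$ is empty and $\mathcal S_{K+1}$ is not. Hence $Q_{K+1}>Q_K$ on $(0,\infty)$, and (8) gives $s_{K+1}>s_K$.

Conditionally on any tree, more observations cannot increase the error. At an isolated root, the error is $\Phi(-\sqrt s)$. Thus
$$\mathcal E_K-\mathcal E_{K+1}\ge e^{-c}\big(\Phi(-\sqrt{s_K})-\Phi(-\sqrt{s_{K+1}})\big)>0 .$$

At any depth, the supervised objective ignores the features of isolated unlabelled nodes. Apply Section C.3 with the whole graph observed and only those features hidden, apart from that of the test node. The proof is unchanged, with every node inner in (10). The function $Q_K$ becomes
$$Q'(s)=\mathbb E\big[\pi_{\mathcal T}(s)^2\,\mathbf 1\{o\in R\text{ or }\deg o\ge1\}\big]<Q_*(s).$$
Its fixed point $s'$ is smaller than $s_*$. The resulting lower bound exceeds $\mathcal E_*$ by at least $\delta=e^{-c}(\Phi(-\sqrt{s'})-\Phi(-\sqrt{s_*}))$.

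(c) We have $Q_K\le\mathbb P(\mathcal S_K\ne\emptyset)\le\rho N_K$, so $s_K\le\lambda^2\rho N_K/\gamma$. Except with probability at most $\rho N_{2K}$, no labelled node lies within distance $2K$ of an unlabelled root. In that case $\mathcal S_K^+=B_K(o)$. Lemma 2(c) gives $1-2\mathcal E_K\le\rho N_{2K}+\sqrt{s_KN_K}$, which is the first claim.

Linear estimation from the root's own observation gives $Q_*(s)\ge s/(1+s)$. Substituting into (8) yields $s_*\ge(\lambda^2-\gamma)/(\lambda+\gamma)$. The second claim follows from $\mathcal E_*\le\Phi(-\sqrt{s_*})$.

(d) At $h=0$, the vector of loss derivatives is now $-\hat y/2$, where $\hat y_i=y_i$ on $R$ and $\hat y_i=-2$ elsewhere. Lemmas 4 and 5 hold with $\hat y$ in place of $\bar y$ in (11). Thus $\hat y$ is computable, and so are its nodewise functions $\bar y$ and $1/\hat y$.

Taking $j=0$ and $z_2=1/\hat y$ makes $z$ and $Az$ admissible at depth one, for every bounded computable $z$. Sections D.3–D.5 now apply with $\iota=\chi=\mathbf 1$ and $A_K=A$. They give limiting test error at most $\mathcal E_*+\varepsilon$. ∎
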